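# Causal Architecture of Continuous-Time Hidden Semi-Markov Processes: Classification Without Unifilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marzen and Crutchfield showed that the causal state of a renewal process keeps the time since the last event, keeps it modulo a period, or forgets it. We extend this classification to stationary processes generated by irreducible hidden semi-Markov models with $n$ modes and finite mean dwell times. We assume neither unifilarity nor dwell-time densities. Unless a causal state is a matrix analogue of a Poisson or $\Delta$-Poisson state, it is compatible with at most $\max\{n(n+1)/2,\,2^{n-1}\}$ elapsed times. A matrix $\Delta$-Poisson state that is not matrix Poisson confines the elapsed time to $n$ residue classes. We construct models that attain $n(n+1)/2$ with positive probability. The first bound is therefore sharp for $n\le4$, and we show that $n(n+1)/2$ is the exact value for all $n$ if Shapiro's conjecture on exponential sums holds. For unifilar models, including those whose transitions depend on dwell times, we determine the entire $\epsilon$-machine.

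## I. Introduction

Call the time since the last event the *age* of a past. This paper addresses two questions about optimal prediction of continuous-time, discrete-event processes:

- When do pasts of different ages belong to the same causal state?
- How many ages can one causal state conceal?

Marzen and Crutchfield answered both for renewal processes with an interevent density [1, Thm. 1], building on the theory of causal states [2] and on their discrete-time analysis [3]. Distinct ages merge only if the density is eventually exponential, or eventually periodic up to exponential decay. Laws with the latter kind of tail are known in reliability theory as almost-lack-of-memory distributions [4].

Less is known when there are several hidden modes. For unifilar generators, Ref. [1] gives a prescient machine, and Refs. [5, 6] identify the causal states with triples of hidden state, symbol, and age. Elliott, Garner, and Gu [7] pointed out that this identification needs restrictions. They listed three situations with no systematic $\epsilon$-machine construction: transitions that depend on dwell times, dwell times that depend on symbols, and distinct mode–age pairs that merge. For nonunifilar generators a predictor carries a belief over modes, and even in discrete time distinct beliefs can merge [8]. We know of no earlier classification of the ages that merge in this case.

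Our main result, Theorem 1, is that the three renewal types persist for all finite irreducible generators with finite mean dwell times, once scalar decay is replaced by matrix decay. The renewal proof does not carry over. It iterates a relation with a single delay, whereas several modes produce relations with incommensurable delays, whose solutions need not be periodic or exponential. It is classical that a continuous function whose translates span a finite-dimensional space is an exponential polynomial [9]. We need a version in which only finitely many translates are known to lie in such a space.

Section II fixes notation and Sec. III proves the classification. Section IV treats sharpness, and Sec. V bounds the information stored about the age. Section VI constructs the $\epsilon$-machine of a unifilar model in all three situations of Ref. [7].

## II. Background and Notation

### A. Generators

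A hidden semi-Markov model has a finite set $\mathcal G$ of modes and a finite alphabet $\mathcal A$. In mode $G_k=g$ it draws $(T_k,X_k,G_{k+1})$ from an arbitrary probability law $Q_g$ on $(0,\infty)\times\mathcal A\times\mathcal G$. It waits for time $T_k$, emits $X_k$, and enters $G_{k+1}$. Write $Y_k=(T_k,X_k)$ and $\Phi_g(\tau)=Q_g(T>\tau)$.

The models of Ref. [1] hold a symbol throughout a dwell time. They fit here if we take pairs of hidden state and current symbol as modes, and label each event by the symbol that begins there.

We assume throughout that the mode chain is irreducible, with stationary law $\pi$, and that the mean dwell time $\mu^{-1}$ is finite. Let $\Pr^0$ be the law of the stationary sequence $(G_k,Y_k)_{k\in\mathbb Z}$. In the time-stationary process, this sequence and the age $\tau$ have joint law

$$\mu\,\mathbf 1\{0\le\tau<T_0\}\,d\mathrm{Pr}^0\,d\tau. \tag{1}$$

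The past is $(Y_{<0},\tau)$. The future is $(T_0-\tau,X_0,Y_{>0})$. It is a point of $(0,\infty)\times\Omega$, where $\Omega$ holds everything after the first waiting time.

### B. Causal architecture

Pasts are equivalent when they give the same conditional law of the future. We identify a causal state $\sigma$ with this law and write $\mathcal S$ for the random causal state.

Let $F_g$ be the law of $(T_0,X_0,Y_{>0})$ under $\Pr^0$ given $G_0=g$. Let $V$ be the real span of the $F_g$. **Throughout, $n$ is any integer with $n\ge\dim V$**, for example the number of modes.

Waiting for time $u$ acts on measures by the shift

$$(\theta_uv)(I\times C)=v((I+u)\times C).$$

The same formula defines translation by any real $u$ for measures whose time coordinate ranges over $\mathbb R$.

### C. Results used

We rely on four published theorems.

**Spectral synthesis** [10]. A translation-invariant subspace of $C(\mathbb R)$ that is closed under locally uniform convergence is the closed span of the functions $t^ke^{\lambda t}$ it contains.

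**Skolem–Mahler–Lech** [11]. The zeros of a complex linear recurrence sequence form a finite set together with finitely many arithmetic progressions. In particular, suppose that no ratio of two of $z_1,\dots,z_r\in\mathbb C^*$ is a root of unity. Then a nontrivial sum $\sum_ja_jz_j^k$ vanishes for only finitely many $k\in\mathbb Z$.

**Rosenlicht's unit theorem** [12]. If $O$ and $R$ are finitely generated $\mathbb C$-algebras that are integral domains, every unit of $O\otimes_{\mathbb C}R$ has the form $a\otimes b$.

**Bézout's inequality** [13]. If a subset of $\mathbb C^n$ is defined by polynomials of degree at most two, the degrees of its irreducible components sum to at most $2^n$.

## III. Continuous-Time Causal States

### A. Beliefs and ages

We begin with the usual prescient statistic. Let $\eta_g=\Pr^0(G_0=g\mid Y_{<0})$ be the belief at the last event, and put $F_\eta=\sum_g\eta_gF_g$.

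**Lemma 1.** *Almost surely, $\mathcal S=\theta_\tau F_\eta/\|\theta_\tau F_\eta\|$, where $\|\cdot\|$ is total mass.*

**Proof.** Under $\Pr^0$, the conditional law of $(T_0,X_0,Y_{>0})$ given $Y_{<0}$ is $F_\eta$. By Eq. (1), past and future have joint law $\mu\Pr^0(dY_{<0})\,d\tau\,\theta_\tau F_\eta$. Normalizing the last factor gives the claim. ∎

At a fixed age, merging is linear algebra: $\eta$ and $\eta'$ merge exactly when $\theta_\tau(F_\eta-cF_{\eta'})=0$ for some $c>0$. To compare different ages, define

$$A(\sigma)=\{\tau\ge0:\ \sigma=\theta_\tau v\text{ for some }v\in V\}.$$

This set contains the age of every past that Lemma 1 sends to $\sigma$.

**Definition 1.** A state $\sigma$ is *matrix Poisson* if the measures $\theta_u\sigma$, $u\ge0$, span a finite-dimensional space. That dimension is its *order*.

**Definition 2.** For $\Delta>0$, a state $\sigma$ is *matrix $\Delta$-Poisson* if $q(\theta_\Delta)\sigma=0$ for a polynomial $q$ with $q(0)\ne0$. The least degree of such a $q$ is its *order*.

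At order one these are the tails of the eventually Poisson and eventually $\Delta$-Poisson processes of Ref. [1]. Observing selected transitions of a finite continuous-time Markov chain gives matrix Poisson states of higher order.

In Definition 1 the shifts form a right-continuous semigroup on a finite-dimensional space, so they equal $e^{uM}$ for some matrix $M$. By the Cayley–Hamilton theorem, a matrix Poisson state is therefore matrix $\Delta$-Poisson for every $\Delta$.

### B. Delay equations

We will see that a state with many ages satisfies an equation

$$\sigma=\sum_{j=1}^rb_j\,\theta_{u_j}\sigma, \tag{2}$$

with real $b_j$ and distinct $u_j>0$. Any such state has a spectrum. In what follows we regard $\sigma$ as the family of measures $\sigma(\cdot\times C)$, and equations hold for each $C$.

**Lemma 2.** *Suppose that $\sigma$ satisfies Eq. (2). Then it extends to a family $f=(f_C)$ of locally finite real measures on $\mathbb R$ with the following properties.*

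*(a) A linear combination of translates of $f$ that vanishes on a half-line $(a,\infty)$ vanishes everywhere.*

*(b) There are a set $\Lambda\subset\mathbb C$ and integers $1\le m(\lambda)\le r$ such that a finite sum $\sum_ja_j\theta_{s_j}f$ is zero if and only if $\sum_ja_je^{zs_j}$ vanishes to order at least $m(\lambda)$ at every $\lambda\in\Lambda$.*

*(c) If $\Lambda$ is finite, every $f_C$ has an analytic density, and $\sigma$ is matrix Poisson of order at most $\sum_\lambda m(\lambda)$.*

**Proof.** Let $u=\min_ju_j$. The right side of Eq. (2) defines $f$ on $(-u,0]$, then on $(-2u,-u]$, and so on. The extension solves Eq. (2) on $\mathbb R$, as does every combination of its translates. A solution that vanishes on $(a,\infty)$ also vanishes on $(a-u,\infty)$. This proves (a).

Let $\mathcal W\subset C(\mathbb R)$ be the closed complex span of the convolutions $\psi*f_C$, with $\psi$ smooth and compactly supported. It is translation invariant. An operator $L=\sum_ja_j\theta_{s_j}$ annihilates $f$ exactly when it annihilates $\mathcal W$. By spectral synthesis, this happens exactly when it annihilates every $t^ke^{\lambda t}\in\mathcal W$. With $p(z)=\sum_ja_je^{zs_j}$, we have

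$$L(t^ke^{\lambda t})=\partial_z^k\big[e^{zt}p(z)\big]_{z=\lambda}.$$

This is identically zero exactly when $p$ vanishes to order at least $k+1$ at $\lambda$.

Take $\Lambda=\{\lambda:e^{\lambda t}\in\mathcal W\}$, and let $m(\lambda)$ count the monomials $t^ke^{\lambda t}$ in $\mathcal W$. By translation invariance, their degrees are $0,\dots,m(\lambda)-1$. The exponential sum belonging to Eq. (2) has at most $r+1$ terms, so by Vandermonde's determinant its zeros have order at most $r$. This proves (b).

If $\Lambda$ is finite, $\mathcal W$ is a finite-dimensional space of analytic functions. Letting $\psi$ tend to a point mass shows that each $f_C$ has a density in $\mathcal W$. By (b), the numbers $p^{(k)}(\lambda)$ with $k<m(\lambda)$ determine $Lf$. Hence the translates of $f$ span at most $\sum_\lambda m(\lambda)$ dimensions. ∎

**Lemma 3.** *If $|A(\sigma)|>n$, then $\sigma$ satisfies Eq. (2) with $r\le n$. Moreover, there are $\tau_1,\dots,\tau_n\in A(\sigma)$ and vectors $c_\tau\in\mathbb R^n$ such that*

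$$\theta_{-\tau}f=\sum_{i=1}^nc_{\tau,i}\,\theta_{-\tau_i}f\qquad\text{for all }\tau\in A(\sigma). \tag{3}$$

**Proof.** For each $\tau\in A(\sigma)$ choose $v_\tau\in V$ with $\theta_\tau v_\tau=\sigma$. Any $n+1$ of these satisfy a nontrivial real relation $\sum_\tau a_\tau v_\tau=0$. Let $s$ be the largest age with a nonzero coefficient. Applying $\theta_s$ gives $\sum_{\tau\le s} a_\tau\theta_{s-\tau}\sigma=0$. Dividing by $a_s$ gives Eq. (2).

The translate $\theta_{-\tau}f$ agrees with $v_\tau$ on $(\tau,\infty)$. By Lemma 2(a), every linear relation among the $v_\tau$ therefore holds among the $\theta_{-\tau}f$. These translates thus span at most $n$ real dimensions. ∎

Equation (3) and Lemma 2(b) give

$$\tau^ke^{-\lambda\tau}=\sum_{i=1}^nc_{\tau,i}\,\tau_i^ke^{-\lambda\tau_i}\qquad(\tau\in A(\sigma),\ \lambda\in\Lambda,\ 0\le k<m(\lambda)). \tag{4}$$

One algebraic fact completes the preparation. Its bound parallels the familiar count of ambiguities in one-dimensional phase retrieval.

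**Lemma 4.** *Let $K\supset\mathbb C$ be a field, let $x,x'\in K^n$, and put*

$$Z=\{c\in\mathbb C^n:(c\cdot x)(c\cdot x')=1\}.$$

*The elements $c\cdot x$ with $c\in Z$ lie in at most $2^{n-1}$ cosets of $\mathbb C^*$ in $K^*$.*

**Proof.** Let $R=\mathbb C[x,x']\subset K$. Expanding the defining equation in a $\mathbb C$-basis of $R$ describes $Z$ by polynomials of degree at most two.

Let $Z_0$ be an irreducible component, with coordinate ring $O$. In $O\otimes R$, the element $\sum_ic_i\otimes x_i$ has inverse $\sum_ic_i\otimes x_i'$. Rosenlicht's theorem gives $c\cdot x=a(c)\,b$ on $Z_0$, with $a(c)\in\mathbb C$ and $b\in R$ fixed. Each component therefore yields one coset.

The component $-Z_0$ yields the same coset. If $-Z_0=Z_0$, its degree is at least two, since a symmetric affine subspace contains $0$ and $0\notin Z$. So each coset accounts for total degree at least two. Bézout's inequality finishes the proof. ∎

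### C. Classification

**Theorem 1.** *Let $\sigma$ be a causal state of any model of Sec. II, unifilar or not. Exactly one of the following cases holds.*

1. *The state is not matrix $\Delta$-Poisson for any $\Delta$. Then*
$$|A(\sigma)|\le N(n):=\max\{n(n+1)/2,\ 2^{n-1}\}.$$
2. *The state is matrix $\Delta$-Poisson for some $\Delta$, but not matrix Poisson. Then $A(\sigma)$ meets at most $n$ residue classes modulo some $\Delta^*>0$. If $A(\sigma)$ is infinite, $\sigma$ is matrix $\Delta'$-Poisson of order at most $n$ for some integer multiple $\Delta'$ of $\Delta$.*
3. *The state is matrix Poisson. Then its order is at most $n$, or else $A(\sigma)$ has finitely many points in every bounded interval.*

**Proof.** The cases are exclusive and exhaustive because matrix Poisson states are matrix $\Delta$-Poisson. Write $A=A(\sigma)$. All conclusions are immediate if $|A|\le n$, so assume that Lemmas 2 and 3 apply. We take the cases in increasing order of difficulty.

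**Case 3.** By Eq. (4), the functions $\tau\mapsto\tau^ke^{-\lambda\tau}$ span at most $n$ dimensions when restricted to $A$. As entire functions they are linearly independent. If $A$ has a finite accumulation point, they remain independent on $A$. Then $\sum_\lambda m(\lambda)\le n$, and Lemma 2(c) bounds the order by $n$.

**Case 2.** By Lemma 2(c), $\Lambda$ is infinite. By Lemma 2(a), $q(\theta_\Delta)f=0$, so $q(e^{\lambda\Delta})=0$ on $\Lambda$. Hence $\Lambda$ contains $\lambda_0+2\pi ik/\Delta$ for some $\lambda_0$ and all $k$ in an infinite set $J\subset\mathbb Z$.

Put $z_\tau=e^{-2\pi i\tau/\Delta}$. By Eq. (4), the matrix $(z_\tau^k)_{k\in J,\tau\in A}$ has rank at most $n$. By Skolem–Mahler–Lech, columns whose ages are distinct modulo $\mathbb Q\Delta$ are independent. So $A$ meets at most $n$ classes modulo $\mathbb Q\Delta$.

Any $n+1$ rows are dependent, so all the $z_\tau$ are roots of one nonzero Laurent polynomial. Thus $A$ is finite modulo $\Delta$. Clearing finitely many denominators gives an integer $d$ such that $A$ meets at most $n$ classes modulo $\Delta^*=\Delta/d$.

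Now let $A$ be infinite. For some $\tau_0$ it contains $\tau_0+k\Delta$ for infinitely many $k\ge0$. The vectors $f_k=\theta_{-\tau_0-k\Delta}f$ satisfy a linear recurrence and span a finite-dimensional space. Let $U$ be the span of the translates in Eq. (3). The condition $f_k\in U$ says that finitely many scalar linear recurrence sequences vanish at $k$.

This condition holds infinitely often, so by Skolem–Mahler–Lech it holds along a progression $k_0+\ell\mathbb N$. The vectors $f_{k_0},f_{k_0+\ell},\dots,f_{k_0+n\ell}$ are then dependent. After a translation, their relation reads $\tilde q(\theta_{\ell\Delta})f=0$ with $\tilde q(0)\ne0$ and $\deg\tilde q\le n$.

**Case 1.** Suppose that $|A|>N(n)$. We show that, for some $\Delta>0$,

$$e^{\lambda\Delta}\text{ takes only finitely many values }\zeta_1,\dots,\zeta_s\text{ on }\Lambda. \tag{5}$$

Since $m(\lambda)\le n$, Lemma 2(b) then gives $\prod_j(\theta_\Delta-\zeta_j)^nf=0$. This makes $\sigma$ matrix $\Delta$-Poisson, a contradiction.

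Statement (5) is trivial for finite $\Lambda$, so let $\Lambda$ be infinite. Fix $B\subset A$ with $N(n)+1$ elements, including $\tau_1,\dots,\tau_n$.

*Step 1: There are finitely many decay rates.* Real symmetric $n\times n$ matrices form a space of dimension $n(n+1)/2$. So $\sum_{\tau\in B}a_\tau c_\tau c_\tau^{\mathsf T}=0$ for some real $a\ne0$. Since the $c_\tau$ are real,

$$\sum_{\tau\in B}a_\tau|c_\tau\cdot x|^2=0\qquad\text{for all }x\in\mathbb C^n. \tag{6}$$

Taking $x_i=e^{-\lambda\tau_i}$ and using Eq. (4) gives $\sum_\tau a_\tau e^{-2\tau\operatorname{Re}\lambda}=0$. By Rolle's theorem, a nontrivial real exponential sum has finitely many real zeros. Hence $\operatorname{Re}\lambda$ takes finitely many values on $\Lambda$.

*Step 2: Every nonprincipal ultrafilter yields a period.* Let $\mathcal U$ be a nonprincipal ultrafilter on $\Lambda$. Let $K$ be the field of functions $\Lambda\to\mathbb C$ modulo agreement on a member of $\mathcal U$. It contains $\mathbb C$ as the constants. Write $y_u\in K^*$ for the class of $\lambda\mapsto e^{-\lambda u}$, so that $y_{u+u'}=y_uy_{u'}$.

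By Step 1, $\operatorname{Re}\lambda$ equals a constant $\rho$ on a member of $\mathcal U$. Let $x_i=y_{\tau_i}$, and let $x_i'$ be the class of the complex conjugate function. For $\tau\in B$, the vector $c=e^{\rho\tau}c_\tau$ satisfies $(c\cdot x)(c\cdot x')=1$. Since $|B|>2^{n-1}$, Lemma 4 gives distinct $\tau,\tau'\in B$ with $y_\tau/y_{\tau'}\in\mathbb C^*$. Thus

$$y_\delta\in\mathbb C^*\quad\text{for some }\delta=\delta(\mathcal U)>0. \tag{7}$$

*Step 3: The period determines all linear relations.* If $u\in\mathbb Q\delta$, a positive power of $y_u$ lies in $\mathbb C$, and so $y_u\in\mathbb C$.

On the other hand, elements $y_u$ with indices distinct modulo $\mathbb Q\delta$ are linearly independent over $\mathbb C$. Indeed, by Eq. (7), a relation among them would hold at infinitely many points $\lambda_0+2\pi ik/\delta$. No ratio of the numbers $e^{-2\pi iu/\delta}$ involved is a root of unity, so Skolem–Mahler–Lech excludes this. (The same device appears in Ref. [14].)

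*Step 4: All the periods are commensurable.* Suppose that two ultrafilters give fields $K_1,K_2$ and periods with $\delta_1/\delta_2\notin\mathbb Q$. Form a bipartite graph whose vertices are the classes of $B$ modulo $\mathbb Q\delta_1$ on one side and modulo $\mathbb Q\delta_2$ on the other. Each $\tau\in B$ is an edge joining its two classes. There are no multiple edges, because $\mathbb Q\delta_1\cap\mathbb Q\delta_2=\{0\}$.

Attach to edge $\tau$ the vector $(y_\tau^{(1)},y_\tau^{(2)})\in K_1\times K_2$. By Eq. (4), these vectors span at most $n$ complex dimensions. In any linear relation among them, Step 3 forces the terms at each vertex to sum to zero in that vertex's field. The support of a relation therefore has no leaf. So the vectors of a forest are independent, and a spanning forest has at most $n$ edges.

A component whose spanning tree has $e$ edges has at most $e(e+1)/2$ edges in all. Summing over components gives $|B|\le n(n+1)/2$, a contradiction.

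*Step 5: One period suffices.* Let $\Delta$ be the period of one ultrafilter. By Steps 3 and 4, $y_\Delta$ is constant for every nonprincipal ultrafilter. If (5) failed, $e^{\lambda\Delta}$ would be injective on an infinite subset of $\Lambda$. A nonprincipal ultrafilter containing that subset would make $y_\Delta$ nonconstant. This proves (5). ∎

**Remark.** The generator entered this proof only through $\dim V\le n$. The theorem therefore applies to any process whose predictive laws just after events lie in an $n$-dimensional space of measures.

## IV. Extremal Merging

For a renewal process, a state with two ages is already Poisson or $\Delta$-Poisson. With several modes, quadratically many ages can merge without any periodicity.

**Theorem 2.** *For every $n\ge1$ there is an $n$-mode model in which, with positive probability, $\mathcal S$ is in Case 1 and the conditional law of the age given $\mathcal S$ has $n(n+1)/2$ atoms.*

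**Proof.** Define $\phi=1$ on $(0,\sqrt2\,]$, and continue it by

$$\phi(t+\sqrt2)=\tfrac14\big(\phi(t)+\phi(t+1)\big),\qquad t>0. \tag{8}$$

Induction gives $0<\phi\le2^{-k}$ on $(k\sqrt2,\infty)$, so $\phi$ has finite mass and mean.

For integers $i,j\ge0$ with $i+j\le n-1$, let $\phi_{ij}$ be the probability density proportional to $\phi(t+i+j\sqrt2)$. Equation (8) gives

$$\theta_{i+j\sqrt2}\,\phi=4^{-j}\,\theta_1^{\,i}(1+\theta_1)^j\phi.$$

Hence $\phi_{ij}=\sum_{g=0}^{n-1}\eta^{ij}_g\phi_{g0}$ for a probability vector $\eta^{ij}$, where $\eta^{g0}$ is the point mass at $g$.

Let mode $g\in\{0,\dots,n-1\}$ have dwell density $\phi_{g0}$. At each event, emit an independent uniform symbol $(i,j)$ and draw the next mode from $\eta^{ij}$. The mode chain is irreducible. The belief after symbol $(i,j)$ is $\eta^{ij}$, so at age $\tau$ the causal state is

$$\sigma_w\propto\phi(w+t)\,dt\otimes\nu,\qquad w=\tau+i+j\sqrt2,$$

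for one fixed law $\nu$ on $\Omega$.

We claim that no $\sigma_w$ is matrix $\Delta$-Poisson. By Eq. (8), Lemma 2 applies to $\sigma_0$, and $4e^{\sqrt2\lambda}=1+e^\lambda$ on its spectrum $\Lambda$. If $q(\theta_\Delta)\sigma_w=0$, then Lemma 2(a,b) gives $q(e^{\lambda\Delta})=0$ on $\Lambda$. So $\Lambda$ lies on finitely many vertical lines.

On one such line, both $|e^\lambda|$ and $|1+e^\lambda|$ are fixed, which leaves at most two values of $e^\lambda$. Each determines $e^{\sqrt2\lambda}$, and the pair determines $\lambda$ because $\sqrt2$ is irrational. Thus $\Lambda$ is finite, and $\phi$ agrees almost everywhere with an analytic function. But $\phi$ jumps from $1$ to $1/2$ at $\sqrt2$. This proves the claim.

In particular, $w\mapsto\sigma_w$ is injective, so conditioning on $\mathcal S$ is conditioning on $w$. The joint density of $w$ and the last symbol $(i,j)$ is positive whenever $w>i+j\sqrt2$. For $w>(n-1)\sqrt2$, all $n(n+1)/2$ symbols therefore have positive conditional probability. Their ages $w-i-j\sqrt2$ are distinct. ∎

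Since $N(n)=n(n+1)/2$ for $n\le4$, the exact bounds for one to four modes are $1,3,6,10$.

For larger $n$ we can close the gap only conditionally. *Shapiro's conjecture* states that two finite exponential sums $\sum_ja_je^{u_jz}$, with complex $a_j$ and $u_j$, that have infinitely many common zeros have a nonunit common factor in the ring of such sums. It follows from Schanuel's conjecture [15] and, to our knowledge, remains open; see Ref. [16] for recent work.

**Theorem 3.** *If Shapiro's conjecture holds, then Theorem 1 holds with $N(n)=n(n+1)/2$ for every $n$.*

**Proof.** The inequality $|B|>2^{n-1}$ was used only to obtain Eq. (7). We derive that equation from $|B|>n(n+1)/2$.

Let $\Gamma\cong\mathbb Z^r$ be the group generated by $B$. Its group ring consists of Laurent polynomials with monomials $z^u$, $u\in\Gamma$. The map $z^u\mapsto y_u$ into $K$ has a prime kernel $\mathfrak p$. By Eq. (4), $\mathfrak p$ contains

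$$z^\tau-\sum_ic_{\tau,i}z^{\tau_i}\qquad(\tau\in B). \tag{9}$$

As $|B|>n$, the kernel is nonzero. It therefore contains an irreducible $P$.

First, $\mathfrak p=(P)$. Otherwise some $P'\in\mathfrak p$ is coprime to $P$. Substituting $z^u=e^{-\lambda u}$ gives two exponential sums in $\lambda$ with infinitely many common zeros. By the conjecture, $P$ and $P'$ have a nonunit common factor in $\mathbb C[\Gamma']$ for some finitely generated $\Gamma'$ with $\Gamma\subset\Gamma'\subset\mathbb C$. So they vanish together on a hypersurface of $\operatorname{Hom}(\Gamma',\mathbb C^*)$. However, their common zeros have codimension at least two in $\operatorname{Hom}(\Gamma,\mathbb C^*)$. Preimages under a surjective homomorphism of tori preserve codimension, so this is impossible.

The polynomials (9) thus vanish on the hypersurface $\mathcal Z=\{P=0\}\subset(\mathbb C^*)^r$. Equation (6) gives $\sum_\tau a_\tau|z^\tau|^2=0$ there. This is a nontrivial analytic equation in $(\log|z_1|,\dots,\log|z_r|)$. The image of $\mathcal Z$ in those coordinates therefore has empty interior.

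We now use the logarithmic Gauss map, as in Ref. [17]. At a smooth point, the tangent space of $\mathcal Z$ in the coordinates $\log z_j$ is $\{\xi:\sum_jw_j\xi_j=0\}$, where $w_j=z_j\partial_jP$. Taking real parts maps it onto $\mathbb R^r$ unless $w$ is proportional to a real vector. So the holomorphic map $z\mapsto[w]$ takes only real projective values. The smooth locus is connected, so this map is a constant $[s]$ with $s\in\mathbb R^r$.

For each real $\xi\perp s$, the polynomial $\sum_j\xi_jz_j\partial_jP$ vanishes on $\mathcal Z$ and is divisible by $P$. Its Newton polytope lies inside that of $P$, so it is a scalar multiple of $P$. Hence $\xi\cdot\alpha$ is the same for all exponents $\alpha$ of $P$. These exponents lie on a line, so $P$ is a monomial times a polynomial in a single $z^\delta$, with $\delta>0$. Then $y_\delta$ is algebraic over $\mathbb C$, which gives Eq. (7). ∎

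## V. Stored Information

Theorem 1 gives an unconditional lower bound on the timing information held by the causal state, and hence by any prescient statistic.

**Corollary 1.** *Let $p$ be the probability that $\mathcal S$ is not a matrix Poisson state of order at most $n$. Then, over integers $k$,*

$$\liminf_{k\to\infty}\frac{\operatorname I\big[\mathcal S;\lfloor k\tau\rfloor\big]}{\log k}\ge p.$$

**Proof.** Put $L_k=\lfloor k\tau\rfloor\bmod k$. The age has a nonincreasing density bounded by $\mu$, so its fractional part has density at most $1+\mu$. Hence $\operatorname H[L_k]\ge\log k-\log(1+\mu)$.

For the states counted by $p$, Theorem 1 shows that $A(\sigma)$ is countable. For almost every such state and every $\varepsilon>0$, a finite set of ages therefore carries conditional probability at least $1-\varepsilon$. This gives $\operatorname H[L_k\mid\mathcal S=\sigma]\le\varepsilon\log k+O(1)$, so this entropy is $o(\log k)$. For all states it is at most $\log k$. Bounded convergence yields $\operatorname H[L_k\mid\mathcal S]\le(1-p+o(1))\log k$. Finally, $L_k$ is a function of $\lfloor k\tau\rfloor$. ∎

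## VI. Unifilar Hidden Semi-Markov Models

Call a model *unifilar* if $G_{k+1}$ is a measurable function of $(G_k,T_k,X_k)$. The next mode may depend on the dwell time, and the dwell time may be correlated with the symbol. Following the conveyor-belt picture of Ref. [1], the *belt* of mode $g$ is the path

$$\sigma_g(\tau)=\theta_\tau F_g/\Phi_g(\tau),$$

defined while $\Phi_g(\tau)>0$.

We first group the modes by Moore's refinement procedure [18]. Start with one class. In each round, group $g$ with $h$ when $Q_g$ and $Q_h$ give the same joint law to the dwell time, the symbol, and the current class of the next mode. Let $\bar Q_g$ be this joint law for the final partition.

The first part of the next theorem is an analogue of synchronization in discrete time [19]. The criterion in its second part is stated in Ref. [7] for modes already known to be minimal. The last two parts give the geometry.

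**Theorem 4.** *For a unifilar model of Sec. II, the following hold.*

1. *Almost surely, $\mathcal S=\sigma_{G_0}(\tau)$.*
2. *The refinement stabilizes within $|\mathcal G|-1$ rounds. Moreover, $\sigma_g(\tau)=\sigma_h(\tau')$ if and only if $\theta_\tau\bar Q_g/\Phi_g(\tau)=\theta_{\tau'}\bar Q_h/\Phi_h(\tau')$.*
3. *Each belt has one of three forms. It is injective; or it is injective on $[0,T_g^*]$ and then stays at a Poisson node, a state of order one in Definition 1; or it is injective on $[0,T_g^*+\Delta_g)$ and runs around a loop of period $\Delta_g$ from $T_g^*$ onward.*
4. *A belt that meets another has a first age at which it does so, and follows the other from then on. The $\epsilon$-machine's state space thus has at most $|\mathcal G|$ components. Each consists of one belt with finitely many finite trees of belt segments feeding into it.*

**Proof.** *Part 1.* Work under $\Pr^0$. The mode $G_k$ is a function of $G_0,Y_0,\dots,Y_{k-1}$. By stationarity,

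$$\operatorname H[G_0\mid Y_{<0}]=\operatorname H[G_k\mid Y_{<k}]\le\operatorname H[G_0\mid Y_{<k}]\le\operatorname H[G_0\mid Y_{<0}].$$

Equality holds for every $k$, so $G_0$ and $Y_{\ge0}$ are independent given $Y_{<0}$. Hence $F_\eta=F_{G_0}$ almost surely. Now apply Eq. (1) and Lemma 1.

*Part 2.* Given the starting mode and the first observation, the next mode is determined. So two laws of observation sequences agree exactly when their first observations have the same law and almost every first observation leads to modes with the same continuation law.

By induction, round $k$ groups exactly those modes that give the same law to $Y_0,\dots,Y_{k-1}$. The partitions therefore refine one another. Once a round changes nothing, no later round does, so they stabilize within $|\mathcal G|-1$ rounds. The final classes are those of equal $F_g$. The same conditioning argument, applied to the residual first observation, gives the criterion.

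*Part 3.* Equal states stay equal as time passes without an event. Also, $\sigma_g(\tau)((t,\infty)\times C)$ is right-continuous in $\tau$.

Call $D>0$ a period if $\sigma_g(\tau+D)=\sigma_g(\tau)$ for some $\tau$. If there is no period, the belt is injective. Otherwise it is defined at all ages, and the equality for $D$ holds exactly on a half-line $[T(D),\infty)$. For another period $D'$, any $\tau\ge T(D)$, and large $k$,

$$\sigma_g(\tau)=\sigma_g(\tau+kD)=\sigma_g(\tau+kD+D')=\sigma_g(\tau+D').$$

So all periods share one threshold $T_g^*$, and they are the positive elements of a subgroup of $\mathbb R$.

A discrete subgroup gives a loop. A dense subgroup makes the belt constant from $T_g^*$ onward, by right-continuity. Its final state $\sigma$ then satisfies $\theta_u\sigma=c(u)\sigma$ with $c$ multiplicative and decreasing to zero. Hence $c(u)=e^{-\kappa u}$ for some $\kappa>0$.

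*Part 4.* Let $\tau_*$ be the infimum of the ages at which belt $g$ lies on belt $h$. Choose $\tau_k\downarrow\tau_*$ with $\sigma_g(\tau_k)=\sigma_h(\tau_k+D_k)$. Two different lags $D_k$ differ by a period of belt $h$. There are three possibilities.

- If belt $h$ is injective, the lag is unique.
- If it has a loop, take $\tau_k+D_k<T_h^*+\Delta_h$. The lags are bounded and congruent modulo $\Delta_h$, so there are finitely many.
- If it has a node and every $\sigma_g(\tau_k)$ is that node, then so is $\sigma_g(\tau_*)$, and we are done. Otherwise $D_k=T_h^*-T_g^*$ for large $k$, since the merged belts reach the node together.

Along a subsequence the lag is therefore a constant $D$. Right-continuity gives $\sigma_g(\tau_*)=\sigma_h(\tau_*+D)$.

Now add the belts one at a time. Each either starts a new component or contributes the segment before its first meeting with an earlier belt. That segment is injective, because a belt that repeats a state never reaches a new one. This gives the stated form. ∎

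The stationary law is the image of $\mu\pi_g\Phi_g(\tau)\,d\tau$. Away from the nodes, its density along the belts is

$$\rho(\sigma)=\mu\sum_{(g,\tau):\,\sigma_g(\tau)=\sigma}\pi_g\Phi_g(\tau).$$

A node of rate $\kappa$ has mass $(\mu/\kappa)\sum_g\pi_g\Phi_g(T_g^*)$, summed over the belts that reach it. An event sends the state to $\sigma_h(0)$, where $h$ is the next mode. With one mode, Theorem 4 recovers the renewal classification of Ref. [1] and extends it to laws with atoms or singular parts.

## VII. Conclusions

The three types of renewal causal state have counterparts in every irreducible finite hidden semi-Markov model with finite mean dwell times. A state determines the age up to boundedly many choices, confines it to $n$ residue classes, or is matrix Poisson. Nonunifilarity changes the count in the first type. In a unifilar model such a state occurs at most once on each belt, whereas beliefs over $n$ modes can merge $n(n+1)/2$ ages.

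Two questions remain. For $n\ge5$, the optimal bound in Case 1 is known unconditionally only to lie between $n(n+1)/2$ and $2^{n-1}$. Also, for nonunifilar models our results constrain which ages merge but do not give the stationary law of the beliefs. That law is needed to calculate the statistical complexity itself.

## References

1. S. Marzen and J. P. Crutchfield, Informational and causal architecture of continuous-time renewal and hidden semi-Markov processes, arXiv:1611.01099.
2. C. R. Shalizi and J. P. Crutchfield, Computational mechanics: Pattern and prediction, structure and simplicity, *J. Stat. Phys.* **104**, 817 (2001).
3. S. Marzen and J. P. Crutchfield, Informational and causal architecture of discrete-time renewal processes, arXiv:1408.6876.
4. S. Chukova and B. Dimitrov, On distributions having the almost-lack-of-memory property, *J. Appl. Probab.* **29** (1992).
5. S. E. Marzen and J. P. Crutchfield, Structure and randomness of continuous-time, discrete-event processes, arXiv:1704.04707.
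6. S. E. Marzen and J. P. Crutchfield, Inference, prediction, and entropy-rate estimation of continuous-time, discrete-event processes, arXiv:2005.03750.
7. T. J. Elliott, A. J. P. Garner, and M. Gu, Memory-efficient tracking of complex temporal and symbolic dynamics with quantum simulators, arXiv:1803.05426.
8. A. M. Jurgens and J. P. Crutchfield, Divergent predictive states: The statistical complexity dimension of stationary, ergodic hidden Markov processes, arXiv:2102.10487.
9. P. M. Anselone and J. Korevaar, Translation invariant subspaces of finite dimension, *Proc. Amer. Math. Soc.* **15**, 747 (1964).
10. L. Schwartz, Théorie générale des fonctions moyenne-périodiques, *Ann. of Math.* **48**, 857 (1947).
11. C. Lech, A note on recurring series, *Ark. Mat.* **2**, 417 (1953).
12. M. Rosenlicht, Toroidal algebraic groups, *Proc. Amer. Math. Soc.* **12**, 984 (1961); D. B. Jaffe, Functorial structure of units in a tensor product, *Trans. Amer. Math. Soc.* **348**, 4339 (1996).
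13. J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, *Theoret. Comput. Sci.* **24**, 239 (1983).
14. A. J. van der Poorten and R. Tijdeman, On common zeros of exponential polynomials, *Enseign. Math.* **21**, 57 (1975).
15. P. D'Aquino, A. Macintyre, and G. Terzo, From Schanuel's conjecture to Shapiro's conjecture, arXiv:1206.6747.
16. Z.-T. Wen and Q.-Y. Yao, On common zeros of real-rooted exponential sums via Lee–Yang polynomials, arXiv:2612.03026.
17. G. Mikhalkin, Real algebraic curves, the moment map and amoebas, *Ann. of Math.* **151**, 309 (2000).
18. E. F. Moore, Gedanken-experiments on sequential machines, in *Automata Studies* (Princeton University Press, 1956).
19. N. F. Travers and J. P. Crutchfield, Equivalence of history and generator $\epsilon$-machines, *Symmetry* **17**, 78 (2025).
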